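# How Often Must Workers Be Regrouped? Tight Convergence Analysis of Hierarchical SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical SGD (H-SGD) averages models inside groups of workers between global aggregations. Wang et al. (2022) bound its non-convex convergence through "upward" and "downward" divergences. They also state that one random grouping divides the upward term by the group size. We determine the worst-case rate of H-SGD under the best grouping strategy. First, we strengthen their fixed-grouping theorem by showing that the divergences matter only at a sparse set of iterates. Second, we show that their random-grouping bound is false for a grouping drawn once, but holds after a number of redraws that, at the usual learning rate, does not grow with the horizon. Third, we find the optimal rate for every budget of $m$ groupings. Uniform redraws at equal intervals attain it, and no adaptive strategy does better, even with full knowledge of the objectives. The bounds match up to constants when the groupings last a polylogarithmic number of rounds on average, and up to one logarithm otherwise. All results extend to any number of levels, with constants independent of the depth.

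## 1 Introduction

Distributed stochastic gradient descent (SGD) lets $n$ workers, each with its own loss $F_j$, solve

$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w):=\frac1n\sum_{j=1}^nF_j(\mathbf w).$$

Local SGD saves communication by averaging the workers' models only periodically (McMahan et al. 2017; Stich 2019). With non-IID data the models drift apart between averages, which limits the period. H-SGD counters this drift with cheap local aggregations. The workers form $N$ groups, each group averages every $I$ iterations, and all workers average every $G>I$ iterations.

Wang et al. (2022) split the global gradient divergence $\tilde\epsilon^2$ into an upward part, between groups, and a downward part, within groups. Their Theorem 1 weights the first by $G^2$ and the second by $I^2$, assuming that both are bounded at every point. At any one point, a uniformly random grouping has upward divergence at most $\frac{N-1}{n-1}\tilde\epsilon^2$ in expectation. Their Theorem 2, which gives their headline rate, substitutes this value into Theorem 1.

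The iterates, however, depend on the grouping, so an estimate at a fixed point does not apply to them. This leaves open how much a random grouping helps, how long it keeps helping, and whether another strategy would do better.

We answer these questions. Let $T$ be the number of iterations, $R=T/G$ the number of global rounds, $L$ the smoothness constant and $\Delta$ the initial gap. With at most $m$ groupings, the optimal rate is the tuned rate stated by Wang et al. plus one new term,

$$\min\Big\{\Big(\frac{L\Delta\tilde\epsilon}{R}\Big)^{2/3},\ \frac{L\Delta}{\sqrt{mR}}\Big\}.$$

Table 1 compares the results in a simple case.

**Table 1.** Tuned rates under bounded global divergence, with exact gradients, $I=1$, $L=\Delta=1$ and group size $K=n/N$. The common term $1/R$ is omitted.

| Result | Grouping | Rate | Status |
|---|---|---|---|
| Yu et al. (2019) | none, period $G$ | $(\tilde\epsilon/R)^{2/3}$ | upper bound |
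| Wang et al. (2022), Thm. 1 | fixed | $(\tilde\epsilon/R)^{2/3}$ | upper bound |
| Wang et al. (2022), Thm. 2 | one draw | $K^{-1/3}(\tilde\epsilon/R)^{2/3}$ | false (Corollary 1) |
| Theorem 4 | $m\ge1$ draws | $K^{-1/3}(\tilde\epsilon/R)^{2/3}+\min\{(\tilde\epsilon/R)^{2/3},(mR)^{-1/2}\}$ | upper and lower bound |

**Main Contributions.**

- We prove a bound that implies Theorem 1 of Wang et al. and needs no uniform bound on the divergences. It evaluates them only once every $\Theta(1/(\gamma^2L^2G))$ iterations, where $\gamma$ is the learning rate (Theorem 1).
- We show that $O(nGL^2)$ random groupings give their headline rate at $\gamma=\sqrt{n/T}$, however large $T$ is (Theorem 2).
- We prove lower bounds against all grouping strategies. They disprove the one-draw bound and identify the optimal rate for each budget $m$ (Theorems 3 and 4).
- We extend these results to multi-level H-SGD, where each level pays only for its own divergence (Theorem 5).

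## 2 Related Works

Non-convex rates for local SGD were given by Yu et al. (2019) and Koloskova et al. (2020). Early analyses of H-SGD are due to Liu et al. (2020) and Castiglia et al. (2021). The closest work is Wang et al. (2022), whose algorithm, criterion and divergences we use. Later analyses cover partial participation (Jiang and Zhu 2024) and ring topologies (Zhou et al. 2026), in terms of given inter-group and intra-group heterogeneity. Regrouping has been used in other algorithms (Ryabinin et al. 2021; Zeng et al. 2022). We know of no earlier bound on how often it is needed.

Dependence on the divergences can also be removed by changing the algorithm, for instance through gradient correction (Karimireddy et al. 2020; Fang et al. 2024). For single-level local SGD, Huang et al. (2024) and Z. Wang et al. (2026) replace bounded divergence by a gap between optimal values. Our subject is H-SGD itself and the choice of its groups.

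Algorithm-specific lower bounds for convex local SGD appear in Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026). We borrow the piecewise quadratic of the first two papers. We also borrow the idea of storing a random object in the iterate and decoding it later, which comes from lower bounds on generalization (Schliserman et al. 2024; Livni 2024). Our upper bound absorbs the distance to a snapshot into the descent inequality, as is done for non-convex variance reduction (Reddi et al. 2016).

## 3 H-SGD Setup

A *grouping* assigns the workers to groups $\mathcal V_1,\dots,\mathcal V_N$ of prescribed sizes $n_i$, where $N\ge2$. Group $i$ has objective $f_i=\frac1{n_i}\sum_{j\in\mathcal V_i}F_j$ and a local period $I_i$ that divides $G$. A *round* consists of the $G$ iterations between two global aggregations.

**Algorithm 1 (H-SGD).** All workers start at $\bar{\mathbf w}^0$. For $t=0,\dots,T-1$:

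1. If $G\mid t$, keep the current grouping or choose a new one.
2. Each worker computes a stochastic gradient $\mathbf g_j^t$ at $\mathbf w_j^t$ and sets $\mathbf w_j^{t+1}=\mathbf w_j^t-\gamma\mathbf g_j^t$.
3. If $I_i\mid t+1$, the models in $\mathcal V_i$ are replaced by their mean.
4. If $G\mid t+1$, all $n$ models are replaced by their mean.

Step 4 weights group $i$ by $n_i/n$, as in the analysis of Wang et al. All workers hold the same model at step 1, so regrouping does not itself mix any models.

A *strategy* makes the choices in step 1. It may use the objectives, the past of the run and its own randomness. It has *budget* $m$ if it changes the grouping at most $m-1$ times. Wang et al. consider $m=1$.

With $\bar{\mathbf w}^t=\frac1n\sum_j\mathbf w_j^t$, the convergence criterion is

$$\mathcal E:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2 .$$

## 4 Convergence Analysis for Two-level H-SGD

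We treat arbitrary groupings first, then random groupings, then lower bounds. The proofs of the theorems are in the appendix.

### 4.1 Assumptions

**Assumption 1.**

a) *Lipschitz gradient.* Each $\nabla F_j$ is $L$-Lipschitz.

b) *Bounded variance.* Given the past, the $\mathbf g_j^t$ are independent across workers, with mean $\nabla F_j(\mathbf w_j^t)$ and variance at most $\sigma^2$.

c) *Bounded gap.* $f(\bar{\mathbf w}^0)-\inf f\le\Delta$.

**Assumption 2 (Bounded global divergence).** For all $\mathbf w$, $\frac1n\sum_j\|\nabla F_j(\mathbf w)-\nabla f(\mathbf w)\|^2\le\tilde\epsilon^2$.

The upward and downward divergences at a point are

$$\epsilon^2(\mathbf w)=\sum_i\frac{n_i}n\|\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|^2,\qquad \epsilon_i^2(\mathbf w)=\frac1{n_i}\sum_{j\in\mathcal V_i}\|\nabla F_j(\mathbf w)-\nabla f_i(\mathbf w)\|^2.$$

### 4.2 Convergence Analysis

**Technical Challenge.** A random grouping is known to be good only at the point where it was drawn. We therefore need a bound that uses the divergences at that point for many rounds. The error made is proportional to the distance travelled since the draw. We cancel it against a negative term of the descent inequality that the earlier analysis discards.

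Let $\tau$ be a multiple of $G$. The *anchor* of iteration $t$ is $\mathbf a^t=\bar{\mathbf w}^{\tau\lfloor t/\tau\rfloor}$. Using the grouping in force at time $t$, define

$$\epsilon_\tau^2=\frac1T\sum_{t<T}\mathbb E\,\epsilon^2(\mathbf a^t),\qquad \epsilon_{i,\tau}^2=\frac1T\sum_{t<T}\mathbb E\,\epsilon_i^2(\mathbf a^t).$$

**Theorem 1.** *Let Assumption 1 hold, and let the grouping change only at multiples of $\tau$, if at all. If $0<\gamma\le\frac1{L\sqrt{3G\tau}}$, then for every $T\ge1$,*

$$\begin{aligned}\mathcal E\le{}&\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n+2\gamma^2L^2\Big[(G-1)\frac{N-1}n\sigma^2+(G-1)^2\epsilon_\tau^2\Big]\\&+2\gamma^2L^2\sum_{i=1}^N\Big[(I_i-1)\frac{n_i-1}n\sigma^2+\frac{n_i}n(I_i-1)^2\epsilon_{i,\tau}^2\Big].\end{aligned}$$

**Remark 1.** Take $\tau=G$ and bound the divergences by their suprema. This recovers Theorem 1 of Wang et al., with their constants $80/3$ and $40$ replaced by $2$, and with a range of $\gamma$ that is larger by a factor $\sqrt8$. The main gain comes from larger $\tau$. When $\tau\ge T$, only the divergences at the initial point appear.

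### 4.3 H-SGD with Random Grouping

For the rest of this section, $n_i=n/N$, $I_i=I<G$, $T=RG$ and $1\le m\le R$. Define

$$D^2=\frac{N-1}n\big[(G-1)\sigma^2+(G-1)^2\tilde\epsilon^2\big]+\frac{n-N}n\big[(I-1)\sigma^2+(I-1)^2\tilde\epsilon^2\big],$$

$$B(\gamma)=\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n+4\gamma^2L^2D^2.$$

The quantity $B(\gamma)$ is at most the bound stated in Theorem 2 of Wang et al. Let $\mathsf S_m$ be the strategy that draws an independent uniform grouping every $\lceil R/m\rceil$ rounds. It has budget $m$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*a) If $\gamma^2L^2GT\le m/6$, then $\mathsf S_m$ gives $\mathcal E\le B(\gamma)$.*

*b) If $\gamma\le\frac1{\sqrt3GL}$, then every strategy gives $\mathcal E\le B(\gamma)+2\gamma^2L^2G^2\tilde\epsilon^2$.*

**Remark 2.** Let $\gamma=\sqrt{n/T}$ and $m=\lceil6nGL^2\rceil$. For every $R\ge m$, part a) gives

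$$\mathcal E\le\frac{2\Delta+L\sigma^2}{\sqrt{nT}}+4L^2\,\frac{(N-1)(G\sigma^2+G^2\tilde\epsilon^2)+(n-N)(I\sigma^2+I^2\tilde\epsilon^2)}T .$$

This is the rate in Table 1 of Wang et al. The number of groupings it uses does not depend on $T$.

### 4.4 Lower Bounds and the Optimal Rate

An *instance* is a choice of objectives, stochastic gradients and initial point, in any dimension, that satisfies Assumptions 1 and 2 with given $L,\Delta>0$ and $\sigma,\tilde\epsilon\ge0$. Below, $c$, $C$ and $C_0$ are positive absolute constants, and $B(0)=\infty$.

**Theorem 3.** *Let $0\le\gamma\le\frac1{GL}$.*

*a) There is an instance on which every strategy has $\mathcal E\ge c\min\{L\Delta,B(\gamma)\}$.*

*b) Suppose that $\gamma^2L^2GT\ge m$ and $R/m\ge C_0\log^2(nT)$. Then there is an instance with exact gradients, in dimension $O(mn\log n)$, on which every strategy with budget $m$ has*

$$\mathcal E\ge c\min\Big\{\gamma^2L^2G^2\tilde\epsilon^2,\ \frac{\gamma L^2G\Delta}m\Big\}.$$

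The thresholds on $\gamma^2L^2GT/m$ in Theorems 2a and 3b differ only by a constant. In the instance of part b), the iterate records the grouping in its coordinates. It then travels to a region where that grouping has a large upward divergence.

**Corollary 1.** *Theorem 2 of Wang et al. (2022), in which the grouping is drawn once, is false.*

*Proof.* Take $m=1$, $N=2$, $I=1$, $G=n$, $\sigma=0$, $L=\Delta=\tilde\epsilon=1$ and $\gamma=\frac1{5G}$. This $\gamma$ satisfies their condition $\gamma\le\frac1{2\sqrt6GL}$, and their theorem asserts

$$\mathcal E\le\frac{10n}T+\frac85\Big(\frac1{n-1}+\frac1{n^2}\Big).$$

For all large $T$, Theorem 3b gives an instance with $\mathcal E\ge c/25$ under every fixed grouping. Taking $n$ large and then $T$ large gives a contradiction. ∎

Their Lemmas 1 and 2, which concern a fixed point, are correct. Only their use along the trajectory fails.

Now define the best guarantee available with $m$ groupings:

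$$\mathcal E_m^\star=\inf_{0\le\gamma\le1/(GL)}\ \inf_{\text{strategies with budget }m}\ \sup_{\text{instances}}\ \mathcal E .$$

**Theorem 4 (Optimal rate).** *Let*

$$\Psi_m=\frac{L\Delta}R+\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{L\Delta D}T\Big)^{2/3}+\min\Big\{\Big(\frac{L\Delta\tilde\epsilon}R\Big)^{2/3},\frac{L\Delta}{\sqrt{mR}}\Big\}.$$

*Then $\mathcal E_m^\star\le C\min\{L\Delta,\Psi_m\}$, and $\mathsf S_m$ attains this bound. If $R/m\ge C_0\log^2(nT)$, then also $\mathcal E_m^\star\ge c\min\{L\Delta,\Psi_m\}$. For all other $m$, this lower bound holds with $c/\log(nT)$ in place of $c$.*

**Remark 3.** One random grouping does help when heterogeneity is strong. Let $m=1$, $\sigma=0$, $I=1$ and $\tilde\epsilon^2\ge\frac nNL\Delta\sqrt R$. Then $\Psi_1$ has order $(N/n)^{1/3}(L\Delta\tilde\epsilon/R)^{2/3}$. This is smaller, by a factor $(n/N)^{1/3}$, than what the earlier fixed-grouping theorem yields under Assumption 2.

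**Remark 4.** Let $\sigma=0$, $I=1$, $N=2$ and $L=\Delta=\tilde\epsilon=1$, and let $R$ be large. If $m\le R^{1/3}$, the optimal rate is $R^{-2/3}$, which local SGD attains without any local aggregation. The best rate over all budgets is $n^{-1/3}R^{-2/3}$. To reach it, $\Theta(n^{2/3}R^{1/3})$ groupings are necessary and sufficient.

## 5 H-SGD with More Than Two Levels

Consider a tree with the global server at level $0$ and the workers at level $M\ge2$. Each node at level $\ell-1$ has $N_\ell\ge2$ children and averages the workers below it every $P_\ell$ iterations. The periods satisfy $G=P_1>\dots>P_M$, and each divides the one before it. A grouping assigns the workers to the leaves.

In this section $n_\ell=N_1\cdots N_\ell$, $n_0=1$ and $\theta_\ell=(n_\ell-n_{\ell-1})/n$. Let $f_v$ be the mean objective of the workers below node $v$. The divergence of level $\ell$ is

$$\delta_\ell^2(\mathbf w)=\frac1{n_\ell}\sum_{v\text{ at level }\ell}\|\nabla f_v(\mathbf w)-\nabla f_{\mathrm{parent}(v)}(\mathbf w)\|^2,$$

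and its anchored average is $\delta_{\ell,\tau}^2=\frac1T\sum_{t<T}\mathbb E\,\delta_\ell^2(\mathbf a^t)$.

**Theorem 5.** *Under the conditions of Theorem 1, multi-level H-SGD satisfies*

$$\mathcal E\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n+2\gamma^2L^2\sum_{\ell=1}^M\big[(P_\ell-1)\theta_\ell\sigma^2+(P_\ell-1)^2\delta_{\ell,\tau}^2\big].$$

*Moreover, Theorems 2, 3 and 4 hold with the same constants and with*

$$D^2=\sum_{\ell=1}^M\theta_\ell\big[(P_\ell-1)\sigma^2+(P_\ell-1)^2\tilde\epsilon^2\big].$$

**Remark 5.** The multi-level bound stated by Wang et al. averages two-level bounds over the ways of cutting the tree. It therefore charges the global period to divergence that arises at low levels. For a binary tree with $P_\ell=2^{M-\ell}$, their coefficient of $\gamma^2L^2\tilde\epsilon^2$ is $\Omega(n^2/\log n)$. The coefficient in $B(\gamma)$ is at most $2n$.

## 6 Conclusion

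A random grouping can be relied on for about $1/(\gamma^2L^2G)$ iterations. Over longer stretches the iterate can adapt to the grouping, however it was chosen. This gives the optimal rate of H-SGD for each regrouping budget and each depth.

The lower bounds concern H-SGD with a constant learning rate at most $1/(GL)$ and the time-averaged criterion. They do not cover other algorithms or learning-rate schedules. A logarithmic gap remains when $R/m<C_0\log^2(nT)$.

## Appendix A: Proofs of the Upper Bounds

All proofs are written for a tree of any depth, so they also prove Theorem 5.

### A.1 Notation

Stack the workers' vectors as the rows of $n\times d$ matrices, with norm $\|X\|_n^2=\frac1n\|X\|_F^2$. Let $W^t$ hold the models and $\nabla F(W^t)$ the true gradients, and let $\nu^t=\mathbf g^t-\nabla F(W^t)$. For a single point $\mathbf a$, the matrix $\nabla F(\mathbf a)$ has rows $\nabla F_j(\mathbf a)$.

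For a node $v$, let $J_v$ be the $n\times n$ matrix that replaces the entries of the workers below $v$ by their mean and sets the other entries to zero. Write $J$ for the matrix of the root. For a server $v$ with $N_v$ children and period $P_v$, put

$$\Pi_v=\sum_{v'\text{ child of }v}J_{v'}-J_v .$$

These are mutually orthogonal projections. They have ranks $N_v-1$ and sum to $\mathrm{Id}-J$. They always refer to the grouping of the current round.

The aggregations at time $t$ multiply the models by $\mathrm{Id}-\sum_{v:P_v\mid t}\Pi_v$. Hence, with $b_v=t\bmod P_v$,

$$\Pi_vW^t=-\gamma\sum_{s=t-b_v}^{t-1}\Pi_v\mathbf g^s. \tag{1}$$

In the balanced trees of Sections 4.3–5, let $\Pi_\ell$ be the sum of $\Pi_v$ over the servers at level $\ell-1$. All its diagonal entries equal $\theta_\ell$, and $\|\Pi_\ell\nabla F(\mathbf w)\|_n^2=\delta_\ell^2(\mathbf w)$.

### A.2 Proof of Theorem 1

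Define

$$\Gamma=\sum_v\Big[(P_v-1)\frac{N_v-1}n\sigma^2+\frac{(P_v-1)^2}T\sum_{t<T}\mathbb E\|\Pi_v\nabla F(\mathbf a^t)\|_n^2\Big].$$

With two levels, $\|\Pi_v\nabla F(\mathbf w)\|_n^2$ equals $\epsilon^2(\mathbf w)$ at the root and $\frac{n_i}n\epsilon_i^2(\mathbf w)$ at local server $i$. So Theorem 1 and the first claim of Theorem 5 both read

$$\mathcal E\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n+2\gamma^2L^2\Gamma. \tag{2}$$

Let $\mathbf h^t=\frac1n\sum_j\nabla F_j(\mathbf w_j^t)$. Let $V$, $\Xi$ and $Z$ be the averages over $t<T$ of

$$\mathbb E\|\mathbf h^t\|^2,\qquad \mathbb E\|W^t-JW^t\|_n^2,\qquad \mathbb E\|\bar{\mathbf w}^t-\mathbf a^t\|^2,$$

respectively.

**Descent.** Aggregation preserves the mean model. Smoothness therefore gives

$$\mathbb Ef(\bar{\mathbf w}^{t+1})\le\mathbb Ef(\bar{\mathbf w}^t)-\gamma\mathbb E\langle\nabla f(\bar{\mathbf w}^t),\mathbf h^t\rangle+\frac{\gamma^2L}2\Big(\mathbb E\|\mathbf h^t\|^2+\frac{\sigma^2}n\Big).$$

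Use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and $\|\nabla f(\bar{\mathbf w}^t)-\mathbf h^t\|\le L\|W^t-JW^t\|_n$. Summing over $t$ yields

$$\mathcal E+(1-\gamma L)V\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n+L^2\Xi. \tag{3}$$

**Distance to the anchor.** With $b=t\bmod\tau$,

$$\mathbb E\|\bar{\mathbf w}^t-\mathbf a^t\|^2\le2\gamma^2b\sum_{s=t-b}^{t-1}\mathbb E\|\mathbf h^s\|^2+2\gamma^2b\frac{\sigma^2}n.$$

The values of $b$ in one period sum to at most $\tau^2/2$, and their mean over $t<T$ is at most $\tau/2$. Thus

$$Z\le\gamma^2\tau^2V+\gamma^2\tau\sigma^2/n. \tag{4}$$

**Parameter MSE.** Write $\mathbf g^s=\nabla F(\mathbf a^s)+\nu^s+e^s$. By smoothness,

$$\|e^s\|_n^2\le L^2\big(\|W^s-JW^s\|_n^2+\|\bar{\mathbf w}^s-\mathbf a^s\|^2\big).$$

The anchor and the grouping are constant over the sum in (1), and both are determined before its noise is drawn. Independence across workers gives $\mathbb E\|\Pi_v\nu^s\|_n^2\le\sigma^2\operatorname{tr}(\Pi_v)/n$. Since the $\nu^s$ are martingale differences,

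$$\mathbb E\|\Pi_vW^t\|_n^2\le2\gamma^2\Big[b_v^2\,\mathbb E\|\Pi_v\nabla F(\mathbf a^t)\|_n^2+b_v\frac{N_v-1}n\sigma^2+b_v\sum_{s=t-b_v}^{t-1}\mathbb E\|\Pi_ve^s\|_n^2\Big].$$

On any interval that starts at a multiple of $\tau$, the mean of $b_v$ is at most $(P_v-1)/2$, and the mean of $b_v^2$ is at most $(P_v-1)^2/2$. When we sum over $t$, each $\mathbb E\|\Pi_ve^s\|_n^2$ receives total weight at most $G(G-1)/2$ inside the bracket. Also $\sum_v\|\Pi_ve^s\|_n^2\le\|e^s\|_n^2$. Summing over $v$ and averaging over $t$ gives

$$\Xi\le\gamma^2\Gamma+\gamma^2L^2G(G-1)(\Xi+Z). \tag{5}$$

**Final result.** Let $\lambda=\gamma^2L^2G\tau\le1/3$, so that $\gamma^2L^2G(G-1)\le1/3$. By (4) and (5),

$$\tfrac23L^2\Xi\le\gamma^2L^2\Gamma+\lambda^2V+\lambda\gamma^2L^2(G-1)\sigma^2/n.$$

The root has at least two children, so $(G-1)\sigma^2/n\le\Gamma$. Hence $L^2\Xi\le2\gamma^2L^2\Gamma+V/6$. Since $1-\gamma L\ge1-1/\sqrt3>1/6$, substituting into (3) proves (2). ∎

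### A.3 Proof of Theorem 2

a) Take $\tau=G\lceil R/m\rceil\le2T/m$. Then $\gamma^2L^2G\tau\le1/3$, so (2) applies.

For a uniform grouping, $\mathbb E\Pi_\ell$ commutes with all permutation matrices, annihilates the all-ones vector and has trace $n\theta_\ell$. Thus $\mathbb E\Pi_\ell=\frac{n\theta_\ell}{n-1}(\mathrm{Id}-J)$. This is the level-by-level form of Lemmas 1–3 of Wang et al.

Each grouping is independent of the anchor at which it is drawn. Therefore $\mathbb E\|\Pi_\ell\nabla F(\mathbf a^t)\|_n^2\le2\theta_\ell\tilde\epsilon^2$, and $\Gamma\le2D^2$.

b) Take $\tau=G$. Every grouping satisfies $\sum_v\|\Pi_v\nabla F(\mathbf w)\|_n^2\le\tilde\epsilon^2$, so $\Gamma\le D^2+G^2\tilde\epsilon^2$. ∎

## Appendix B: Proof of Theorem 3a

All instances start at the origin. We use two scalar functions. The *ramp* is

$$\Lambda_{g,\mu}(z)=-\int_0^z\min\{g,\ \mu(\gamma gT+g/\mu-z')_+\}\,dz'.$$

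It is $\mu$-smooth, has slope $-g$ for $z\le\gamma gT$, and has infimum $-\gamma g^2T-g^2/(2\mu)$.

The *piecewise quadratic* $\kappa$ is defined by $\kappa(0)=0$ and $\kappa'(y)=\mu(2y+|y|)$. It is nonnegative and $3\mu$-smooth, and $|\kappa'(y)|\ge\mu|y|$.

### B.1 Disagreement Produces Bias

For $y\in\mathbb R^n$ with mean $\bar y$, put $|y|_1=\frac1n\sum_j|y_j|$ and $\operatorname{dev}(y)=|y-\bar y\mathbf 1|_1$.

**Lemma 1.** *Let $0<\gamma\mu G\le1/3$. Run scalar H-SGD for some number of rounds from a common value $y^0$, with directions $\kappa'(y_j^t)+\nu_j^t$, where $\mathbb E\bar\nu^t=0$. Let $\hat y^t$ be produced by the same aggregations from the directions $\nu_j^t$ alone, restarted at $0$ in each round. Suppose that the mean of $\mathbb E\operatorname{dev}(\hat y^t)$ over each round is at least $u$. Then, at every time $t\ge1/(\gamma\mu)$ of the run,*

$$\mathbb E\bar y^t\le e^{-2\gamma\mu t}|y^0|-u/400.$$

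*Proof.* The seminorm $\operatorname{dev}$ does not increase under aggregation. It satisfies $\operatorname{dev}(y)\le2|y-a\mathbf 1|_1$ for every scalar $a$. In particular, $\operatorname{dev}(\kappa'(y))\le6\mu\operatorname{dev}(y)$.

In a round that starts at $t_0$, the vector $y^t-\hat y^t$ is a constant vector minus $\gamma$ times a sum of aggregated vectors $\kappa'(y^s)$. Hence

$$\operatorname{dev}(\hat y^t)\le\operatorname{dev}(y^t)+6\gamma\mu\sum_{s=t_0}^{t-1}\operatorname{dev}(y^s).$$

Summing over the round gives $Gu\le3\sum_t\mathbb E\operatorname{dev}(y^t)\le6\sum_t\mathbb E|y^t|_1$.

The mean satisfies $\mathbb E\bar y^{t+1}=(1-2\gamma\mu)\mathbb E\bar y^t-\gamma\mu\mathbb E|y^t|_1$, so

$$\mathbb E\bar y^t=(1-2\gamma\mu)^ty^0-\gamma\mu\sum_{s<t}(1-2\gamma\mu)^{t-1-s}\,\mathbb E|y^s|_1.$$

The interval $[t-\frac1{\gamma\mu},t)$ contains at least $\frac1{\gamma\mu G}-2\ge\frac1{3\gamma\mu G}$ full rounds. Since $G\ge2$, we have $2\gamma\mu\le1/3$, and the weights on this interval are at least $e^{-3}$. The subtracted term is therefore at least $u/(18e^3)\ge u/400$. ∎

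### B.2 Three Instances

**The term $\Delta/(\gamma T)$.** Let every $F_j$ equal $\Lambda_{g,L}$, with exact gradients and $g^2=\Delta/(\gamma T+1/L)$. This is an instance, and $\mathcal E=g^2$. If $\gamma LT\le6$, then $\mathcal E\ge L\Delta/7$ and the claim holds.

Assume from now on that $\gamma LT>6$. Then this instance gives $\mathcal E\ge\Delta/(2\gamma T)$.

**The term $\gamma L\sigma^2/n$.** Let $F_j(y)=Ly^2/2$, with noise $\sigma\zeta_j^t$, where the $\zeta_j^t$ are independent uniform signs. For $t\ge T/2$,

$$\mathbb E(L\bar y^t)^2=\frac{\gamma L\sigma^2}n\cdot\frac{1-(1-\gamma L)^{2t}}{2-\gamma L}\ge\frac{\gamma L\sigma^2}{4n}.$$

**The term $\gamma^2L^2D^2$.** Let $\mu=L/3$, and index the coordinates by $\xi\in\{\pm1\}^n$. Put

$$F_j(\mathbf w)=\sum_\xi\big[\kappa(w_\xi)+2^{-n/2}\tilde\epsilon(\xi_j-\bar\xi)w_\xi\big],$$

and add the noise $2^{-n/2}\sigma\zeta_j^t$ to every coordinate. Then $f=\sum_\xi\kappa(w_\xi)$, and both assumptions hold.

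Draw $\xi$ uniformly and independently of the run, and set $y_j^t=2^{n/2}(\mathbf w_j^t)_\xi$. Because $\kappa'$ is positively homogeneous, $y^t$ follows the process of Lemma 1 with $\nu_j^t=\tilde\epsilon(\xi_j-\bar\xi)+\sigma\zeta_j^t$. Moreover,

$$\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2=\mathbb E\,\kappa'(\bar y^t)^2\ge\mu^2(\mathbb E\bar y^t)^2.$$

Condition on the grouping of a round. It is independent of $\xi$ and of that round's noise. With $b_\ell=t\bmod P_\ell$, identity (1) gives

$$(\mathrm{Id}-J)\hat y^t=-\gamma\sum_\ell\Pi_\ell\Big(b_\ell\tilde\epsilon\,\xi+\sigma\sum_{s=t-b_\ell}^{t-1}\zeta^s\Big).$$

Each entry $X$ is a linear form in independent signs. By orthogonality of the $\Pi_\ell$,

$$\mathbb EX^2=\gamma^2\sum_\ell\theta_\ell\big(b_\ell^2\tilde\epsilon^2+b_\ell\sigma^2\big).$$

Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$.

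Over a round, $b_\ell$ has mean $(P_\ell-1)/2$, and $\sqrt{b_\ell}$ has mean at least $\sqrt{P_\ell-1}/2$. By convexity of the Euclidean norm, Lemma 1 applies with $u=\gamma D/(2\sqrt3)$. For $t\ge T/2\ge1/(\gamma\mu)$ it gives $\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2\ge c\gamma^2L^2D^2$.

At least a third of the iterations have $t\ge T/2$. Choosing the instance that corresponds to the largest term of $B(\gamma)$ completes the proof. ∎

## Appendix C: Proof of Theorem 3b

Assume $\tilde\epsilon>0$, since otherwise there is nothing to prove. With more than two levels, set $N=N_1$ and $I=P_2$, and call the workers below a level-1 server a group. Let $K=n/N$. The letter $S$ ranges over partitions of the workers into $N$ sets of size $K$.

We divide time into $2m$ windows. In each window, *triggers* read the current partition $S$ and move the iterate slightly in a direction $u_S$. A radial potential then carries the iterate through a *trap*, where $S$ has large upward divergence.

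### C.1 Construction

**Bumps.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. On a chosen set of coordinates $x$, the *bump* with centre $p$, radius $r'$ and vector $h$ is

$$x\mapsto\langle h,x-p\rangle\,\chi(\|x-p\|/r').$$

It vanishes, with its derivatives, outside the open ball $\|x-p\|<r'$. We call it *active* inside that ball. Its gradient equals $h$ when $\|x-p\|\le r'/2$.

There is an absolute constant $\beta\ge\max\{1,\sup|\chi'|\}$ such that the value, gradient and Hessian of a bump have norms at most $r'\|h\|$, $\beta\|h\|$ and $\beta\|h\|/r'$.

**Parameters.** Set

$$H=\Big\lfloor\frac R{2m}\Big\rfloor,\quad\tau=HG,\quad\mu=\frac L5,\quad\varepsilon^2=\min\Big\{\frac{\tilde\epsilon^2}{(2\beta)^2},\frac\Delta{(640\beta)^2\gamma Gm}\Big\},$$

$$U=\gamma G\varepsilon,\quad r=10\beta U\sqrt H,\quad\rho=\frac{16r}\tau,\quad g=\frac\rho\gamma=\frac{160\beta\varepsilon}{\sqrt H},\quad\omega=\frac{\gamma\mu}\beta.$$

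Window $k$ is $[k\tau,(k+1)\tau)$, for $0\le k<2m$. We have $\frac T{4m}\le\tau\le\frac T{2m}$ and $\gamma\mu G\le1/5$. The hypothesis $\gamma^2L^2GT\ge m$ gives $\gamma\mu G\sqrt H\ge1/10$. Hence

$$\frac{\beta\varepsilon}r\le\mu,\qquad\gamma\mu\tau\ge\frac{\sqrt H}{10}\ge\frac{\sqrt{C_0}}{20}\log(nT). \tag{6}$$

By choosing $C_0$ large, we may assume that $H$ and $\gamma\mu\tau/\log(nT)$ exceed any given absolute constant. In particular, $g/\mu=16r/(\gamma\mu\tau)\le r$ and $g\le\beta\varepsilon$.

**Directions and signs.** Choose unit vectors $u_S$ with $\langle u_S,u_{S'}\rangle\le1/2$ for $S\ne S'$. There are at most $n^n$ partitions, so normalized random sign vectors in dimension $\lceil16n\log n\rceil$ work, by Hoeffding's inequality.

For each $S$, give $\lfloor N/2\rfloor$ of its groups the sign $+1$, another $\lfloor N/2\rfloor$ the sign $-1$, and any remaining group the sign $0$. Let $s_j(S)$ be the sign of the group of worker $j$. Then $\sum_js_j(S)=0$ and $\frac1n\sum_j|s_j(S)|\ge2/3$.

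**Base function.** The coordinates are two scalars $z,y$ and one block $(v_k,v_k',x_k)$ for each window. Here $v_k,v_k'\in\mathbb R^n$, and $x_k$ lies in the space of the $u_S$. With $\varphi(q)=\min\{\mu q,\ g,\ \mu(5r-q)_+\}$, put

$$f_0=\Lambda_{g,\mu}(z)+\kappa(y)-\sum_k\int_0^{\|x_k\|}\varphi(q)\,dq .$$

Note that $\varphi=g$ on $[g/\mu,4r]$.

**Triggers.** A trigger with *displacement* $\delta$ is a bump with vector $-\delta/\gamma$. Let

$$r_1=\rho/2,\qquad r_2=\omega r_1/(2n),\qquad r_3=\omega r_2/(2n^3).$$

Let $\pi(S)\in\mathbb Z^n$ have as its $j$-th entry the smallest index in the group of $j$. This vector determines $S$.

For each $k$, worker $j$ has the triggers below. There is one of type 2 for every set $A$ of $K$ workers, and one of type 3 for every $S$.

| Type | Coordinates | Centre | Radius | Displacement |
|---|---|---|---|---|
| 1 | $(z,v_k)$ | $(k\tau\rho,\ 0)$ | $r_1$ | $\omega r_1\mathbf e_j$ in $v_k$ |
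| 2 | $(z,v_k,v_k')$ | $((k\tau+I)\rho,\ \omega r_1\mathbf 1_A/K,\ 0)$ | $r_2$ | $\omega r_2\min(A)\mathbf 1_A/n^2$ in $v_k'$ |
| 3 | $(z,v_k',x_k)$ | $((k\tau+G)\rho,\ \omega r_2\pi(S)/(Nn^2),\ 0)$ | $r_3$ | $\omega r_3u_S$ in $x_k$ |

Only type 1 depends on $j$.

**Traps.** Trap $(k,S)$ is the bump on the coordinates $(y,x_k,x_{k+1},\dots,x_{2m-1})$ with centre $(0,2ru_S,0,\dots,0)$, radius $r$ and vector $\varepsilon\mathbf e_y$. Define

$$F_j=f_0+\sum(\text{triggers of worker }j)+\sum_{k,S}s_j(S)\cdot\mathrm{trap}(k,S).$$

The dimension is $O(mn\log n)$.

### C.2 Verifying the Assumptions

At any point, at most one trigger of a given worker is active. Triggers that differ in type or in $k$ have centres at least $\rho$ apart in $z$, and radii at most $\rho/2$. For a given $k$, centres of type 2 are at least $2r_2$ apart, and centres of type 3 are at least $2r_3$ apart.

At most one trap is active as well. For a given $k$, the centres are at least $2r$ apart. For $k<k'$, a trap of window $k$ requires $\|x_{k'}\|<r$, while a trap of window $k'$ requires $\|x_{k'}\|>r$.

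**Smoothness.** The map $x\mapsto\varphi(\|x\|)x/\|x\|$ is $\mu$-Lipschitz, because $\varphi$ is $\mu$-Lipschitz and $0\le\varphi(q)\le\mu q$. So the separable function $f_0$ is $3\mu$-smooth.

Each displacement has norm at most $\omega$ times the radius of its trigger, so the triggers add at most $\mu$ to the smoothness constant. By (6), so do the traps. The total is $5\mu=L$.

**Divergence.** The part of $F_j$ that depends on $j$ has gradient norm at most $\mu r_1+\beta\varepsilon\le g+\beta\varepsilon\le2\beta\varepsilon\le\tilde\epsilon$. This implies Assumption 2.

**Gap.** The traps cancel in $f$, and the triggers have absolute value at most $\mu\rho^2/4$. Hence

$$f(0)-\inf f\le\gamma g^2T+\frac{g^2}{2\mu}+10mgr+\frac{\mu\rho^2}2.$$

Each of the four terms is at most $\gamma g^2T$; for the third, use $r=\gamma g\tau/16$. Since $T/H\le4mG$, the gap is at most $(640\beta)^2\gamma Gm\varepsilon^2\le\Delta$.

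### C.3 The Trajectory

Fix an arbitrary sequence of groupings, one for each round. Let $S_k$ be the partition in the first round of window $k$.

**Step 1: the iterate records $S_k$.** We follow the iterates in order of time. Each worker is always either at the centre of a trigger or outside all its triggers. No displacement has a $z$-component, so all workers have $z=\rho t$.

Block $k$ stays zero until time $k\tau$, and $x_k$ stays zero until time $k\tau+G$. Indeed, at $x_k=0$ neither $f_0$ nor any trap has a gradient in $x_k$. The triggers then act as follows.

- At time $k\tau$, worker $j$ is at the centre of its type 1 trigger. It moves to $v_k=\omega r_1\mathbf e_j$.
- At time $k\tau+I$, local aggregation has given the workers of each group $A$ the value $v_k=\omega r_1\mathbf 1_A/K$. They are at the centre of the type 2 trigger for $A$ and receive its displacement.
- At time $k\tau+G$, global aggregation has given all workers $v_k'=\omega r_2\pi(S_k)/(Nn^2)$. They are at the centre of the type 3 trigger for $S_k$.

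So at time $k\tau+G+1$ every worker has

$$x_k=q_0u_{S_k},\qquad q_0=\omega r_3=\frac{\omega^3\rho}{8n^4}.$$

Steps 2 and 3 prove the following statement by induction on $k$. It is trivial for $k=0$.

> $(\mathrm P_k)$ At time $k\tau$ we have $|\bar y|\le10\beta U$, and $\|x_{k'}\|\ge3r$ for all $k'<k$.

Assume $(\mathrm P_k)$. The traps of earlier windows are then inactive, and the other traps do not depend on the earlier blocks. So the vectors $x_{k'}$ with $k'<k$ stay common to all workers and only move radially outward. Their traps remain inactive.

**Step 2: motion within window $k$.** The ray $\{qu_{S_k}:q\ge0\}$ is at distance at least $\sqrt3\,r$ from $2ru_S$ for every $S\ne S_k$. On this ray only trap $(k,S_k)$ can be active, and its gradient in $x_k$ is parallel to $u_{S_k}$.

Write $x_k=q_ju_{S_k}$ for worker $j$, and $s_j=s_j(S_k)$. Apart from the one displacement $q_0\le\rho$, the local updates are

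$$q_j\leftarrow q_j+\gamma\varphi(q_j)+d_j,\qquad y_j\leftarrow y_j-\gamma\kappa'(y_j)-\gamma s_j\alpha(y_j,q_j).$$

Here $\alpha$ is the $y$-derivative of the trap. It is bounded by $\beta\varepsilon$ and is $(\beta\varepsilon/r)$-Lipschitz. The term $d_j$ vanishes unless $r<q_j<3r$, and $|d_j|\le\gamma\beta\varepsilon|y_j|/r$.

The map $y\mapsto y-\gamma\kappa'(y)$ fixes $0$ and has slopes in $[0,1-\gamma\mu]$. So the spread $\max_jy_j-\min_jy_j$ grows by at most $2\gamma\beta\varepsilon$ per iteration. It is zero at the start of each round, and aggregation does not increase it. It is therefore always at most $2\beta U$.

We now show by induction on $t$ that $|\bar y^t|\le10\beta U$ throughout the window. As long as this holds, $|y_j|\le12\beta U$, and so

$$|d_j|\le\frac{12\beta^2U^2}{Gr}=\frac{0.12\,r}\tau\le\frac\rho2.$$

Since $\varphi=g$ wherever $d_j\ne0$, it follows that

$$\text{each increment of }q_j\text{ lies in }[0,\tfrac32\rho],\text{ and is at least }\tfrac12\rho\text{ if }g/\mu\le q_j\le4r. \tag{7}$$

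In a round that starts at the common value $Q$, all $q_j$ thus lie in $[Q,Q+24r/H]$. Using $\sum_js_j=0$ and (6),

$$\Big|\frac1n\sum_js_j\alpha(y_j,q_j)\Big|\le\frac{\beta\varepsilon}r\Big(2\beta U+\frac{24r}H\Big)\le2\beta\mu U+\frac{24\beta U}{\gamma\tau}\le4\beta\mu U.$$

Also $|\frac1n\sum_j\kappa'(y_j)-\kappa'(\bar y)|\le6\beta\mu U$. Hence

$$|\bar y^{t+1}|\le(1-\gamma\mu)|\bar y^t|+10\beta\gamma\mu U\le10\beta U,$$

which completes the induction on $t$.

**Step 3: the iterate crosses the trap within the window.** While $q_0\le q_j\le g/\mu$, all $q_j$ are equal and grow by the factor $1+\gamma\mu$ per iteration. Since $\gamma\mu T\ge1$,

$$\frac{g/\mu}{q_0}=\frac{8\beta^3n^4}{(\gamma\mu)^4}\le8\beta^3(nT)^4.$$

By (6), this phase takes at most $1+\frac2{\gamma\mu}\log(8\beta^3(nT)^4)\le\tau/8$ iterations. So some round that starts by time $k\tau+\tau/4$ has $Q\ge g/\mu$.

From then on, by (7), each round that starts with $Q<3r$ increases $Q$ by at least $\rho G/2=8r/H$. After at most $3H/8+1$ further rounds we have $Q\ge3r$. This happens before the window ends, which proves $(\mathrm P_{k+1})$.

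### C.4 Obtaining the Final Result

During window $k$, the starting values $Q$ of the rounds increase from $0$ to at least $3r$, in steps of at most $24r/H$. Hence the rounds with $Q\in[1.75r,2.2r]$ are consecutive, and there are at least $0.45H/24-1\ge H/60$ of them.

Throughout these rounds, $|q_j-2r|\le r/4$ and $|y_j|\le12\beta U\le r/4$. All workers are thus within $r/2$ of the centre of the trap, where $\alpha=\varepsilon$.

Suppose that the grouping is constant during window $k$. In these rounds, $y$ follows the process of Lemma 1 with $\nu_j^t=s_j\varepsilon$. The signs are constant on groups, so local aggregation has no effect on $\hat y$, and $\hat y_j^t=-\gamma(t\bmod G)s_j\varepsilon$. The mean of $\operatorname{dev}(\hat y^t)$ over a round is at least $\frac23\gamma\varepsilon\frac{G-1}2\ge U/6$.

After the first $\tau/120$ iterations of these rounds, Lemma 1 and (6) give

$$\bar y^t\le10\beta Ue^{-\gamma\mu\tau/60}-\frac U{2400}\le-\frac U{4800}.$$

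This holds for at least $\tau/130$ iterations. Since $\partial_yf=\kappa'(y)$, each of them has $\|\nabla f(\bar{\mathbf w}^t)\|\ge\mu U/4800$.

A strategy with budget $m$ keeps the grouping constant in at least $m$ of the $2m$ windows, and $m\tau\ge T/4$. On every run, therefore,

$$\frac1T\sum_{t<T}\|\nabla f(\bar{\mathbf w}^t)\|^2\ge\frac{\mu^2\gamma^2G^2\varepsilon^2}{520\cdot4800^2}.$$

Substituting the values of $\mu$ and $\varepsilon$ proves the claim. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** The choice $\gamma=0$ gives $\mathcal E=\|\nabla f(\bar{\mathbf w}^0)\|^2\le2L\Delta$.

For given $\gamma_0$ and $D'$, take

$$\gamma=\min\Big\{\gamma_0,\ \sqrt{\frac{n\Delta}{L\sigma^2T}},\ \Big(\frac\Delta{L^2D'^2T}\Big)^{1/3}\Big\}.$$

Then

$$\frac\Delta{\gamma T}+\frac{\gamma L\sigma^2}n+\gamma^2L^2D'^2\le\frac\Delta{\gamma_0T}+2\sigma\sqrt{\frac{L\Delta}{nT}}+2\Big(\frac{L\Delta D'}T\Big)^{2/3}.$$

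Apply this to Theorem 2a with $D'=D$ and $\gamma_0=\frac1L\sqrt{m/(6GT)}$, for which $\Delta/(\gamma_0T)=\sqrt6L\Delta/\sqrt{mR}$. Apply it to Theorem 2b with $D'^2=D^2+G^2\tilde\epsilon^2$ and $\gamma_0=1/(\sqrt3GL)$. Both bounds hold for $\mathsf S_m$, and the smaller is $O(\Psi_m)$.

**Lower bound.** The case $\gamma=0$ follows from Theorem 3a. Fix $\gamma>0$ and put $\eta=\gamma GL\le1$, so that $\Delta/(\gamma T)=L\Delta/(\eta R)$. We use the inequalities $a+b\ge\sqrt{ab}$ and $a+b\ge a^{2/3}b^{1/3}$.

Together with $\eta\le1$, they show that $B(\gamma)$ is at least each of the first three terms of $\Psi_m$. Let $X$ denote the fourth term. There are three cases.

- If $\eta^2R<m$, then $B(\gamma)\ge L\Delta/\sqrt{mR}\ge X$.
- If $\eta^2R\ge m$ and $R/m\ge C_0\log^2(nT)$, then Theorem 3b applies, and
$$\frac{L\Delta}{\eta R}+\min\Big\{\eta^2\tilde\epsilon^2,\frac{\eta L\Delta}m\Big\}\ge X.$$
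- If $R/m<C_0\log^2(nT)$, then $X\le\sqrt{C_0}\log(nT)\,L\Delta/R$.

In each case, the harder of the available instances from Theorem 3 gives the stated bound. ∎
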